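\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Elead}{E_{\mathrm{lead}}}
\newcommand{\Gf}{\Gamma_{\mathrm{full}}}
\newcommand{\op}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\nuc}[1]{\lVert #1\rVert_*}
\newcommand{\ii}[1]{\lVert #1\rVert_\infty}
\newcommand{\tw}[1]{\lVert #1\rVert_2}
\newcommand{\col}[1]{\lVert #1\rVert_{\mathrm{col}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
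\DeclareMathOperator{\dist}{dist}

\title{\bfseries Approaching the Nuclear-Norm Floor in Every Dimension for\\
Dithered Scalar Quantization of Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding the factors of \(C=AB\) with subtractive dither leaves a leading
expected squared error of at least \((c_A+c_B)\nuc C^2/K\), whatever inner
change of basis and outer rotations are applied first.  Here \(K\) is the inner
dimension and \(c_A,c_B\) are the noise levels.  Sao et al.\ proved this floor,
showed that it is exact when \(K\) is a Hadamard order, and came within a factor
of two otherwise.  Known flat orthogonal matrices reduce that factor to
\(1+K^{-1/2+o(1)}\), and their construction gives no better exponent even under
the Hadamard conjecture.  We prove, unconditionally and for all \(A,B\), the
factor
\[
  1+K^{-2/3+o(1)}.
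\]
It improves to \(1+K^{-1+o(1)}\) unless the rank and the smaller output
dimension both lie within \(K^{o(1)}\) of \(K\), and to \(1+O(1/K)\) when both
output dimensions are at least \(5K\).  For every odd \(K\ge3\) we also raise
the lower bound by a factor \(1+\Omega(1/K)\) on a rank-two family, at any fixed
ratio \(c_A/c_B\).  The worst-case factor for large outputs is therefore
\(1+\Theta(1/K)\) in odd dimensions.  The constructions give up SVD alignment
and, for square outputs, Gram-matrix balancing as well.
\end{abstract}

\section{Introduction}

A low-precision product of \(A\in\R^{m\times K}\) and \(B\in\R^{K\times n}\) is
formed by rounding each row of \(A\) and each column of \(B\) to a grid whose
step is proportional to the largest entry of that vector.  Before rounding, one
may replace \((A,B)\) by \((U_LAT,\,T^{-1}BU_R)\), with \(T\) invertible and
\(U_L,U_R\) orthogonal, and undo the rotations on the output.  Sao, Miniskar,
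Valero-Lara, Teranishi and Seal \cite{sao} call such a triple a \emph{gauge}.
They bound the leading expected squared error \(\Elead\) from below: for
\(C=AB\ne0\),
\begin{equation}
 \Gf(A,B):=
 \frac{\inf_{U_L,T,U_R}\Elead}{(c_A+c_B)\nuc C^2/K}\ \ge\ 1 .
 \label{eq:gamma}
\end{equation}
Their Theorem~6.1 gives \(\Gf=1\) when a Hadamard matrix of order \(K\) exists,
and \(\Gf\le2\) for every \(K\).  Most dimensions have no Hadamard matrix.  We
ask how much its absence costs.

For almost every shape, the worst-case excess in odd dimensions turns out to be
about \(1/K\).  Put \(N=\min(m,n)\).  Let \(\sigma_1\ge\sigma_2\ge\cdots\) be
the singular values of \(C\), scaled to sum to \(K\) and continued by zeros.
Let \(d=K^{o(1)}\) be the largest gap between Hadamard orders up to \(2K\).  We
prove that, for large \(K\),
\begin{equation}
 \Gf(A,B)\le1+C_0(d\log K)^3\left(\frac1K+\frac{\kappa^{1/3}}{K^{2/3}}\right),
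 \qquad \kappa=\sigma_{\max(N,K)-7d}\le2,
 \label{eq:main}
\end{equation}
with an absolute constant \(C_0\).  The tail value \(\kappa\) vanishes unless
both \(N\) and \(\rank C\) are within \(7d\) of \(K\).

Inner dimension three already shows what can be gained and what cannot.  Take
\(A=[I_3\ 0]^\top\in\R^{4\times3}\) and \(B=A^\top\), so the floor is
\(3(c_A+c_B)\).  The SVD-aligned construction of \cite{sao} keeps only three
nonzero rows, and it would need a Hadamard matrix of order three to reach the
floor.  If instead \(U_L=U_R^\top\) is a normalized Hadamard matrix of order
four, every entry of both factors becomes \(\pm\frac12\), and the floor is met
exactly.  One spare row has replaced the missing Hadamard matrix.  If we now
change \(I_3\) to \(\diag(1,1,0)\), no gauge approaches the floor, however many
spare rows are supplied.

For a general spectrum we truncate a slightly larger Hadamard matrix and repair
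the singular values with a few further rows.  With no spare rows, the truncation
is nearly singular.  Making it orthogonal, as in \cite{ajm}, costs about
\(K^{-1/2}\).  We raise its small singular values only to a level
\(\theta\ll1\), and we finish the repair with a few heavy rows that differ
between the two factors.  Up to factors \(K^{o(1)}\), these steps cost
\(\theta/\sqrt K\) and \(\kappa/(\theta^2K)\).  Equating the two costs gives
the exponent \(2/3\).

The paper has three results.
\begin{enumerate}
 \item For odd \(K\ge3\), the floor can be raised by a factor \(1+\Omega(1/K)\)
 on every rank-two product with equal singular values (Theorem~\ref{thm:odd}).
 \item The bound \eqref{eq:main} holds for all shapes and spectra
 (Theorem~\ref{thm:main}).
 \item If \(N\ge5K\), then \(\Gf\le1+O(1/K)\), which matches the first result
 (Theorem~\ref{thm:wide}).
\end{enumerate}
Both upper bounds also hold for the complete expected error, including its
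bilinear term.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:model}
reduces the choice of a gauge to a factorization problem.
Section~\ref{sec:odd} proves the lower bound.  Sections~\ref{sec:trunc}
and~\ref{sec:ach} prove \eqref{eq:main}, and Section~\ref{sec:wide} treats large
outputs.

\paragraph{Relation to earlier bounds.}
Table~\ref{tab:scope} compares the guarantees that apply to every spectrum.  Our
upper bounds are asymptotic, and their constants are not optimized.  In the
nearly square, nearly full-rank case we do not determine the optimal exponent.
The inner-only problem of \cite{sao} is not considered here.

\begin{table}[ht]
\centering\small
\caption{Bounds on the worst-case excess \(\Gf-1\).}
\label{tab:scope}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Dimensions & Excess\\
\midrule
Sao et al.\ \cite{sao} & all & at most \(1\)\\
\cite{sao} with \cite{ajm,dujiang} & all & at most \(K^{-17/46+o(1)}\)\\
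\cite{sao} with \cite{ajm,trade} & all & at most \(K^{-1/2+o(1)}\)\\
\midrule
Theorem~\ref{thm:main} & all & at most \(K^{-2/3+o(1)}\)\\
Theorem~\ref{thm:main} & \(|N-K|>7d\) & at most \(K^{-1+o(1)}\)\\
Theorem~\ref{thm:wide} & \(N\ge5K\) & \(O(1/K)\)\\
Theorem~\ref{thm:odd}, \(c_A=c_B\) & \(N\ge2\), odd \(K\ge3\) & at least \(1/(7K)\)\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and related work}
\label{sec:background}

Earlier bounds on \(\Gf\) all come from orthonormal rows with small entries.  We
recall those bounds and the existence results that we use.

\subsection{Flat orthogonal matrices}

For every orthogonal \(H\) of order \(K\), the construction of \cite{sao} gives
\(\Gf\le K\max_{i,k}H_{ik}^2\).  Jaming and Matolcsi \cite{jm} asked whether the
right side can tend to one.  Alexeev, Jasper and Mixon \cite{ajm} proved that it
can.  They delete \(g<\sqrt M\) rows and columns from a normalized Hadamard
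matrix of order \(M=K+g\) and restore orthogonality by a rank-\(g\) correction.
The resulting entries are at most \(1/(\sqrt M-g)\).  This bounds the excess by
about \(2g/\sqrt K\), which has order \(K^{-1/2}\) even for \(g=1\).  It is the
closest earlier work, and the matrix \(W\) of Section~\ref{sec:trunc} is a
damped variant of their construction.

\subsection{Gaps between Hadamard orders}

Let \(d=d(K)\) be the least positive integer such that any \(d\) consecutive
integers in \([1,2K]\) include a Hadamard order.  We use the known estimate
\begin{equation}
 d(K)=K^{o(1)}.
 \label{eq:gaps}
\end{equation}
The exponent in \cite{ajm} rests on the bound \(O(K^{3/23})\) obtained from Du
and Jiang \cite{dujiang}.  Lemma~D.1 of \cite{trade} gives
\(\exp(O(\sqrt{\log K}))\), and that paper attributes stronger bounds to
Kolpakov and to Young.  For completeness, Appendix~\ref{app:gaps} derives
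\eqref{eq:gaps} from classical results.

\subsection{Partial Hadamard matrices}

Products of sufficiently deficient rank are easy.  If \(\rank C\le K-d\), a
smaller Hadamard matrix padded with zeros gives excess \(O(d/K)\).  Young's
partial Hadamard matrices \cite{young} give \(O(1/K)\) up to rank
\(K-O(K^{3/4})\).  Neither argument reaches full rank.

De Launey \cite{delauney} obtained partial Hadamard matrices by placing three
Hadamard matrices side by side.  Section~\ref{sec:wide} starts from this idea
and uses two facts.  First, \(2(p+1)\) is a Hadamard order for every odd prime
\(p\) \cite{paley}.  Second, every large odd integer \(v\) is a sum of three
primes, each equal to \(v/3+o(v)\) \cite{haselgrove,mms}.

\subsection{Bordering and rounding}

Prescribing a spectrum by bordering a matrix goes back at least to Fan and Pall
\cite{fanpall}.  What we need in addition is control of the individual entries
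of the new factor rows.  Our lower bound rounds rows to random sign vectors with
prescribed means, a standard device that also appears in \cite{ajm}.

\section{Noise model and reachable factors}
\label{sec:model}

We restate the model of \cite{sao} and then show that a gauge can approach any
factorization with the correct rank and singular values.

\subsection{The range functional}

Write the transformed factors as \(X=U_LAT\) and \(Y^\top=T^{-1}BU_R\), so that
\(X\) and \(Y\) both have \(K\) columns.  Define
\[
 \rho(X)=\sum_i\ii{X_{i,:}}^2,\qquad \col X=\max_k\tw{Xe_k}.
\]
Then \(\sqrt\rho\) is a norm and \(\fro X^2\le K\rho(X)\).  A matrix \(Z\) with
\(g\) rows satisfies \(\rho(Z)\le g\col Z^2\).  We write \(\op\cdot\) for the
operator norm and use natural logarithms.  Constants in \(O(\cdot)\) are
absolute.

\begin{assumption}[Dither model of \cite{sao}]
\label{ass:model}
The rounding errors are independent and centered.  Their variance is
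\(c_A\ii{X_{i,:}}^2\) in row \(i\) of \(X\) and \(c_B\ii{Y_{j,:}}^2\) in row
\(j\) of \(Y\), where \(c_A,c_B>0\).
\end{assumption}

By \cite[Lemma~3.2]{sao}, the expected squared Frobenius error of the product is
\(\Elead+E_{\mathrm{bil}}\), where
\begin{equation}
 \Elead=c_A\fro Y^2\rho(X)+c_B\fro X^2\rho(Y),
 \qquad E_{\mathrm{bil}}=Kc_Ac_B\,\rho(X)\rho(Y).
 \label{eq:error}
\end{equation}
The ratio \eqref{eq:gamma} does not change when \(A\) is rescaled.  Except in
Section~\ref{sec:odd}, we therefore assume that \(C\) has singular values
\(\sigma_1\ge\dots\ge\sigma_K\ge0\) with sum \(K\).  Let \(r=\rank C\).

\subsection{Reachable factors}

\begin{lemma}[Reduction to a factorization]
\label{lem:reach}
Suppose that \(X\) and \(Y\) each have \(K\) columns, at most \(N\) rows, and
rank \(r\), and that the nonzero singular values of \(XY^\top\) are
\(\sigma_1,\dots,\sigma_r\).  Then \(\Gf(A,B)\le\rho(X)\rho(Y)\).
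\end{lemma}

\begin{proof}
Pad \(X,Y\) with zero rows to heights \(m,n\).  After absorbing outer rotations
into \(A\) and \(B\), we may assume \(C=XY^\top\).

Split \(\R^K=V_1\oplus V_2\oplus V_3\), where \(V_2=\range B\cap\ker A\) and
\(V_1\oplus V_2=\range B\).  Then \(\dim V_1=r\).  With the associated
projections \(\Pi_j\), put
\(T_\varepsilon=\Pi_1+\varepsilon^{-1}\Pi_2+\varepsilon\Pi_3\).  As
\(\varepsilon\downarrow0\),
\[
 AT_\varepsilon=A\Pi_1+\varepsilon A\Pi_3\to A_1:=A\Pi_1,\qquad
 T_\varepsilon^{-1}B=\Pi_1B+\varepsilon\Pi_2B\to B_1:=\Pi_1B .
\]
Here \(A_1B_1=C\), and both factors have rank \(r\).  The rank conditions give
\[
 \ker Y^\top=\ker C=\ker B_1,\qquad
 \R^K=\range Y^\top\oplus\ker X=\range B_1\oplus\ker A_1 .
\]
Hence there is an invertible \(T\) with \(TY^\top=B_1\) and
\(T(\ker X)=\ker A_1\).  It satisfies \(A_1T=X\) on both summands.  The gauges
\(T_\varepsilon T\) thus produce factors converging to \((X,Y^\top)\).  At this
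limit, \eqref{eq:error} gives \(\Elead\le(c_A+c_B)K\rho(X)\rho(Y)\), and the
floor is \((c_A+c_B)K\).
\end{proof}

\begin{remark}[Complete error]
At the same limit,
\(\Elead+E_{\mathrm{bil}}\le(c_A+c_B+c_Ac_B)K\rho(X)\rho(Y)\).  Every upper
bound below therefore also holds for the ratio of the optimal complete error to
its floor \((c_A+c_B+c_Ac_B)\nuc C^2/K\) from \cite[Corollary~4.2]{sao}.
\end{remark}

\section{A strict lower bound in odd dimensions}
\label{sec:odd}

Two sign vectors of odd length are never orthogonal.  A gauge may spread the
product over arbitrarily many rows, so we need a form of this fact that holds
for every mixture of sign vectors.

\begin{lemma}[Second eigenvalue of a random sign vector]
\label{lem:sign}
Let \(K\ge3\) be odd, let \(\xi\) be any random vector in \(\{\pm1\}^K\), and
let \(\lambda_1\ge\lambda_2\ge\cdots\) be the eigenvalues of
\(\Omega=\E\,\xi\xi^\top\).  Then \(\lambda_2\le K/2-1/14\).
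\end{lemma}

\begin{proof}
Write \(\lambda_2=K/2-\delta\).  Since \(\tr\Omega=K\), we have \(\delta\ge0\).
Let \(\mathcal V\) be the span of two leading eigenvectors.  Then
\[
 \E\dist(\xi,\mathcal V)^2=K-\lambda_1-\lambda_2\le2\delta .
\]
Let \(s\) be a sign vector closest to \(\mathcal V\), and let \(s'\) be closest
among the sign vectors other than \(\pm s\).  Put
\(\eta=\dist(s',\mathcal V)^2\).  Testing \(\Omega\) on \(s\) gives
\(K\Pr\{\xi=\pm s\}\le\lambda_1\le K-\lambda_2\).  So \(\xi\ne\pm s\) with
probability at least \(\lambda_2/K\), and \(\lambda_2\eta\le2\delta K\).

The vectors \((s+s')/2\) and \((s-s')/2\) are nonzero and have complementary
supports.  One of them, \(z\), has \(a\) nonzero entries with
\(1\le a\le(K-1)/2\).  Since \(\dist(z,\mathcal V)^2\le\eta\),
\[
 a^2\ge\E\langle\xi,z\rangle^2\ge\lambda_2(a-\eta).
\]
On this range of \(a\), concavity gives \(a(K/2-a)\ge(K-1)/4\).  Therefore
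\[
 2\delta K\ge\lambda_2\eta\ge a\Big(\frac K2-a\Big)-a\delta
 \ge\frac{K-1}4-\frac{K-1}2\,\delta ,
\]
and \(\delta\ge(K-1)/(10K-2)\ge1/14\).
\end{proof}

\begin{theorem}[Odd-dimensional lower bound]
\label{thm:odd}
Let \(K\ge3\) be odd, and let \(AB\) have rank two with equal nonzero singular
values.  Under Assumption~\ref{ass:model}, for all \(m,n\ge2\),
\[
 \Gf(A,B)\ge1+\frac{2\min(c_A,c_B)}{c_A+c_B}\cdot\frac1{7K}.
\]
\end{theorem}

\begin{proof}
Scale both singular values to one, so the floor is \(4(c_A+c_B)/K\).  Fix a
gauge.  Replacing \((X,Y)\) by \((tX,Y/t)\) preserves \(\Elead\), so assume
\(\fro X=\fro Y\).  Then \(\fro X^2\ge\nuc{XY^\top}=2\).  We may thus write
\(K\rho(X)=2(1+\alpha)\) and \(K\rho(Y)=2(1+\beta)\) with \(\alpha,\beta\ge0\),
and
\[
 \Elead\ge\frac4K\big[c_A+c_B+\min(c_A,c_B)(\alpha+\beta)\big].
\]
It remains to prove \(\alpha+\beta\ge2/(7K)\).

Put \(\nu=\rho(X)+\rho(Y)\).  Select a row \(z\) of \(X\) or \(Y\) with
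probability \(\ii z^2/\nu\), and then draw independent signs \(\xi_k\) with
means \(z_k/\ii z\).  The second moment \(\Omega\) of \(\xi\) satisfies
\(\nu\Omega\succeq X^\top X+Y^\top Y\).  Take a thin SVD \(XY^\top=UV^\top\),
and set \(P=U^\top X\) and \(Q=V^\top Y\).  Then \(PQ^\top=I_2\), so
\[
 \nu\Omega\succeq P^\top P+Q^\top Q\succeq\tfrac12(P+Q)^\top(P+Q),
 \qquad
 (P+Q)(P+Q)^\top=4I_2+(P-Q)(P-Q)^\top .
\]
Hence \(\nu\lambda_2(\Omega)\ge2\).  Lemma~\ref{lem:sign} now gives
\[
 2+\alpha+\beta=\frac{K\nu}2\ge\frac K{K/2-1/14}\ge2+\frac2{7K}. \qedhere
\]
\end{proof}

No upper bound valid for all dimensions and spectra can therefore have excess
\(o(1/K)\).  The next three sections work toward this limit.

\section{Truncating a Hadamard matrix}
\label{sec:trunc}

This section builds all but a few rows of the factors and estimates the rows
that will repair the spectrum.  Throughout, \(K\) exceeds an absolute constant,
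\(1\le g\le K^{1/5}\), and \(H\) is a normalized Hadamard matrix of order
\(M=K+g\).  Set
\[
 p=K-2g,\qquad \omega=\sqrt{6\log M/M},\qquad \theta_0=g\omega,
\]
and fix \(\theta\in[\theta_0,\frac12]\).

\subsection{Ordering the rows}

Singular values will enter through monotone row weights.  One ordering of the
rows handles all such weights.

\begin{lemma}[Monotone weights]
\label{lem:order}
The rows of \(H\) can be ordered so that, for all \(k\ne l\) and all
\(1\ge\phi_1\ge\dots\ge\phi_M\ge0\) with mean \(u\),
\[
 \Big|\sum_i\phi_iH_{ik}H_{il}\Big|\le\omega\sqrt{\min(u,1-u)}.
\]
\end{lemma}

\begin{proof}
Order the rows uniformly at random.  For \(k\ne l\), the numbers
\(MH_{ik}H_{il}\) are signs with sum zero, so the first \(t\) and the last
\(M-t\) of them have opposite sums.  By Hoeffding's inequality for sampling
without replacement \cite{hoeffding}, their common absolute value exceeds
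\(\sqrt{6\min(t,M-t)\log M}\) with probability at most \(2M^{-3}\).  There are
fewer than \(M^3/2\) choices of \(\{k,l\}\) and \(0<t<M\).  Some ordering
therefore satisfies the claim whenever \(\phi\) is the indicator of an initial
segment.  Every admissible \(\phi\) is a convex combination of such indicators,
including the empty one, and \(u\mapsto\sqrt{\min(u,1-u)}\) is concave.
\end{proof}

\subsection{A damped correction}

Use this ordering, and write the first \(p\) rows of \(H\) as \([H_0\ F]\), with
\(H_0\in\R^{p\times K}\) and \(F\in\R^{p\times g}\).  Since
\(\dim\ker H_0\ge2g\), we can choose \(J\in\R^{K\times g}\) with orthonormal
columns in \(\ker H_0\).  Define
\[
 W=H_0+\theta FJ^\top,\qquad \Phi=\sqrt{1-\theta^2}\,F .
\]
Note that \(\op\Phi^2\le1-\theta^2\).

\begin{lemma}[Damped truncation]
\label{lem:W}
The matrix \(W\) has the following properties.
\begin{enumerate}
 \item[(a)] \(WW^\top=I-\Phi\Phi^\top\succeq\theta^2I\), and
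 \(|W_{ik}|\le M^{-1/2}(1+2g\theta/\sqrt M)\).
 \item[(b)] The kernel of \(W\) has dimension \(2g\), and its vectors satisfy
 \(\ii z\le2\sqrt{g/M}\,\tw z\).
 \item[(c)] If \(D=\diag(\phi_1,\dots,\phi_p)\) with
 \(1\ge\phi_1\ge\dots\ge\phi_p\ge0\), and \(u=\tr D/M\), then
 \[
  I-\Phi^\top D\Phi\succeq\tfrac13(\theta^2+1-u)I,\qquad
  \col{\Phi^\top DW}\le2\theta_0\sqrt{u(\theta^2+1-u)}\le2\theta_0 .
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
A vector in the kernel of \([H_0\ F]\) is a combination of the other \(3g\) rows
of \(H\).  Cauchy--Schwarz gives
\begin{equation}
 [H_0\ F]y=0\quad\Longrightarrow\quad\ii y\le\sqrt{3g/M}\,\tw y .
 \label{eq:kernel}
\end{equation}
Applying this to \(y=(Jw,0)\) for unit \(w\) shows that each row of \(J\) has
norm at most \(\sqrt{3g/M}\).  Each row of \(F\) has norm \(\sqrt{g/M}\), so the
entry bound in (a) follows.  The Gram identity follows from
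\(H_0H_0^\top+FF^\top=I\) and \(H_0J=0\).  In particular \(W\) has rank \(p\).
For \(z\in\ker W\), apply \eqref{eq:kernel} to \(y=(z,\theta J^\top z)\) to
obtain (b).

For (c), extend \(\phi\) by zeros and use Lemma~\ref{lem:order}.  The matrix
\(F^\top DF\) has diagonal entries \(u\) and off-diagonal entries of size at
most \(\omega\sqrt{1-u}\).  Hence
\[
 I-F^\top DF\succeq\big(1-u-\theta_0\sqrt{1-u}\big)I
 \succeq\tfrac12(1-u-\theta^2)I .
\]
Substitute this into
\(I-\Phi^\top D\Phi=\theta^2I+(1-\theta^2)(I-F^\top DF)\) and use
\(\theta\le\frac12\) to get the first inequality.  Next,
\(\op{F^\top DF}\le\min(1,gu)\le\sqrt{gu}\) and \(\min(u,1-u)\le2u(1-u)\).
Therefore
\begin{align*}
 \col{\Phi^\top DW}
 &\le\col{F^\top DH_0}+\theta\op{F^\top DF}\,\col{J^\top}\\
 &\le\theta_0\sqrt u\,\big(\sqrt{2(1-u)}+\theta\big)
 \le\sqrt3\,\theta_0\sqrt{u(\theta^2+1-u)} .
\end{align*}
The last square root is at most \((1+\theta^2)/2\le1\).
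\end{proof}

\subsection{Flatness of the repair rows}

Assume now that \(\tau:=\sigma_p>0\).  Note that \(\tau\le K/p\le2\).  Put
\[
 \Sigma_0=\diag(\sigma_1,\dots,\sigma_p),\qquad
 X_0=\Sigma_0^{1/2}W,\qquad f=\Sigma_0^{1/2}\Phi,\qquad G=X_0X_0^\top .
\]
By Lemma~\ref{lem:W}(a),
\begin{equation}
 G=\Sigma_0-ff^\top\succeq\theta^2\tau I,\qquad
 \rho(X_0)\le1+O(g\theta/\sqrt K).
 \label{eq:X0}
\end{equation}
The repair uses two \(g\times K\) matrices,
\[
 Z=f^\top G^{-1/2}X_0,\qquad Z'=\Theta f^\top G^{-3/2}X_0,
 \qquad\text{where }\Theta=(I-\Phi^\top\Phi)^{1/2}.
\]

\begin{lemma}[Repair rows]
\label{lem:Z}
We have \(I+f^\top G^{-1}f=\Theta^{-2}\) and
\(\theta I\preceq\Theta\preceq\sqrt2\,\theta I\).  Moreover,
\[
 \rho(Z)=O\Big(\frac{g^3\log^3K}K\Big),\qquad
 \rho(Z')=O\Big(\frac{g^3\log K}{\theta^2\tau K}\Big).
\]
\end{lemma}

\begin{proof}
For \(s\ge0\), define
\[
 D_s=\Sigma_0(\Sigma_0+sI)^{-1},\qquad
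 L_s=I-\Phi^\top D_s\Phi\succeq\theta^2I,\qquad
 R_s=f^\top(G+sI)^{-1}X_0 .
\]
From \(G=\Sigma_0-ff^\top\) we obtain
\(f^\top(\Sigma_0+sI)^{-1}(G+sI)=L_sf^\top\).  Thus
\begin{equation}
 L_sf^\top(G+sI)^{-1}=f^\top(\Sigma_0+sI)^{-1},\qquad
 L_sR_s=\Phi^\top D_sW .
 \label{eq:resolvent}
\end{equation}
At \(s=0\), the first identity gives \(L_0f^\top G^{-1}f=I-L_0\).  Since
\(L_0=\Theta^2\), this is the asserted formula for \(\Theta^{-2}\).  Also
\(\op{L_0}\le\theta^2+\tr(I-F^\top F)=\theta^2+3g^2/M\le2\theta^2\).

Let \(u=\tr D_s/M\).  For \(s>0\), concavity of \(x\mapsto x/(x+s)\) and
\(\tr\Sigma_0\le M\) give \(u\le1/(1+s)\), that is, \(u/(1-u)\le1/s\).  By
\eqref{eq:resolvent} and Lemma~\ref{lem:W}(c),
\(\col{R_s}\le6\theta_0\sqrt{u/(\theta^2+1-u)}\).  We also have the direct bound
\(\col{R_s}\le\fro f\col{X_0}/s\le2\sqrt g/s\).  Together these give
\begin{equation}
 \col{R_s}\le6\theta_0
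 \min\Big\{\frac1\theta,\ \frac1{\sqrt s},\ \frac{\sqrt M}s\Big\},
 \label{eq:Rs}
\end{equation}
and the first of the three bounds also holds at \(s=0\).  Now use
\(G^{-1/2}=\pi^{-1}\int_0^\infty s^{-1/2}(G+sI)^{-1}ds\) and split the integral
at \(\theta^2\) and \(M\):
\[
 \col Z\le\frac{6\theta_0}\pi\Big(4+\log\frac M{\theta^2}\Big)
 =O(\theta_0\log K).
\]

For \(Z'\), subtract two instances of the second identity in
\eqref{eq:resolvent}:
\[
 L_s(R_0-R_s)=\Phi^\top(I-D_s)W+\Phi^\top(I-D_s)\Phi R_0 .
\]
Write \(I-D_s=(s/\tau)(I-D')\), where \(D'=\diag(1-\tau/(\sigma_i+s))\).  Both
\(I\) and \(D'\) satisfy the hypothesis of Lemma~\ref{lem:W}(c).  The two terms
on the right therefore have column norms at most \(4\theta_0s/\tau\) and
\(6\theta_0s/(\theta\tau)\).  Use \(\op{L_s^{-1}}\le\theta^{-2}\) when
\(s\le\theta^2\tau\), and \eqref{eq:Rs} otherwise, to get
\[
 \col{R_0-R_s}\le\frac{12\theta_0}\theta
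 \min\Big\{1,\frac s{\theta^2\tau}\Big\}.
\]
Since \(G^{-3/2}=\pi^{-1}\int_0^\infty s^{-3/2}\big(G^{-1}-(G+sI)^{-1}\big)ds\),
\[
 \col{Z'}\le\frac{\sqrt2\,\theta}\pi\cdot\frac{12\theta_0}\theta
 \cdot\frac4{\theta\sqrt\tau}
 =O\Big(\frac{\theta_0}{\theta\sqrt\tau}\Big).
\]
Both matrices have \(g\) rows, and \(\theta_0^2=O(g^2\log K/K)\).  The bounds on
\(\rho\) follow.
\end{proof}

\section{Full-gauge achievability in every dimension}
\label{sec:ach}

We now complete \(X_0\) to a factorization with exactly the prescribed singular
values.  The two lemmas below keep the hypotheses of Section~\ref{sec:trunc},
including \(\tau>0\).  Both start from
\begin{equation}
 C_1:=\begin{bmatrix}X_0\\Z\end{bmatrix}\begin{bmatrix}X_0\\Z\end{bmatrix}^\top
 =\begin{bmatrix}G^{1/2}\\f^\top\end{bmatrix}
  \begin{bmatrix}G^{1/2}\\f^\top\end{bmatrix}^\top .
 \label{eq:C1}
\end{equation}
This matrix has order \(p+g\), and its nonzero eigenvalues are those of
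\(G+ff^\top=\Sigma_0\).  It remains to insert the \(2g\) smallest singular
values.  Let the columns of \(V\in\R^{K\times2g}\) be an orthonormal basis of
\(\ker W\).  Then \(X_0V\), \(ZV\) and \(Z'V\) all vanish.

\subsection{Completion with spare rows}

\begin{lemma}[Balanced completion]
\label{lem:tall}
There is \(X\in\R^{(K+g)\times K}\) such that the nonzero eigenvalues of
\(XX^\top\) are \(\sigma_1,\dots,\sigma_r\) and
\(\rho(X)\le1+O\big((g\log K)^3/K\big)\).
\end{lemma}

\begin{proof}
Take \(\theta=\theta_0\) and \(\Sigma_1=\diag(\sigma_{p+1},\dots,\sigma_K)\).
Stack \(X_0\), \(Z\) and \(\Sigma_1^{1/2}V^\top\) to form \(X\).  Then
\(XX^\top=C_1\oplus\Sigma_1\).  By Lemma~\ref{lem:W}(b), the last block
contributes at most \(8g^2\tau/M\) to \(\rho(X)\).  The other two blocks are
bounded by \eqref{eq:X0} and Lemma~\ref{lem:Z}.
\end{proof}

\subsection{Completion without spare rows}

A square output leaves only \(g\) further rows for \(2g\) singular values.  We
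make up the difference by using the \(g\)-dimensional kernel of \(C_1\).

\begin{lemma}[Unbalanced completion]
\label{lem:square}
There are \(X,Y\in\R^{K\times K}\) of rank \(r\) such that \(XY^\top\) has
singular values \(\sigma_1,\dots,\sigma_K\) and
\[
 \rho(X),\ \rho(Y)\le
 1+O\Big((g\log K)^3\Big(\frac1K+\frac{\tau^{1/3}}{K^{2/3}}\Big)\Big).
\]
\end{lemma}

\begin{proof}
We first specify the product.  Distribute \(\sigma_{p+1},\dots,\sigma_K\) between
two diagonal \(g\times g\) matrices \(\Sigma_a,\Sigma_b\), so that
\(\op{\Sigma_a},\op{\Sigma_b}\le\tau\).  Define
\[
 Q=\begin{bmatrix}-G^{-1/2}f\\I\end{bmatrix}\Theta,\qquad
 \widetilde C=\begin{bmatrix}C_1&Q\Sigma_a\\\Sigma_bQ^\top&0\end{bmatrix}
 \in\R^{K\times K}.
\]
Lemma~\ref{lem:Z} gives \(Q^\top Q=I\), and \eqref{eq:C1} gives \(C_1Q=0\).  The
columns of \(Q\) are thus an orthonormal basis of \(\ker C_1\).  It follows that
\(\widetilde C\) is orthogonally similar to
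\(\Sigma_0\oplus
\left[\begin{smallmatrix}0&\Sigma_a\\\Sigma_b&0\end{smallmatrix}\right]\),
which has singular values \(\sigma_1,\dots,\sigma_K\).

To factor \(\widetilde C\), begin with
\[
 \bar X=\begin{bmatrix}X_0\\Z\\-\Sigma_bZ'\end{bmatrix},\qquad
 \bar Y=\begin{bmatrix}X_0\\Z\\-\Sigma_aZ'\end{bmatrix}.
\]
We have \(X_0Z'^\top=G^{-1/2}f\Theta\) and
\(ZZ'^\top=f^\top G^{-1}f\Theta=\Theta^{-1}-\Theta\).  Comparing blocks gives
\[
 \widetilde C-\bar X\bar Y^\top=0_{p\times p}\oplus S,\qquad
 S=\begin{bmatrix}0&\Theta^{-1}\Sigma_a\\
 \Sigma_b\Theta^{-1}&-\Sigma_bZ'Z'^\top\Sigma_a\end{bmatrix}.
\]
The matrix \(G^{-1/2}f\Theta\) is, up to sign, a block of \(Q\), so its norm is
at most one.  Hence
\[
 \op{Z'Z'^\top}=\op{\Theta f^\top G^{-2}f\Theta}
 \le\op{G^{-1}}\le\frac1{\theta^2\tau},\qquad
 \op S\le\frac\tau\theta+\frac\tau{\theta^2}\le\frac{2\tau}{\theta^2}.
\]
Use the SVD to write \(S=S_1S_2^\top\), where \(S_1,S_2\in\R^{2g\times2g}\) have
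the same rank as \(S\) and norm \(\op S^{1/2}\).  Set
\[
 X=\bar X+\begin{bmatrix}0\\S_1V^\top\end{bmatrix},\qquad
 Y=\bar Y+\begin{bmatrix}0\\S_2V^\top\end{bmatrix}.
\]
Since \(\bar XV=\bar YV=0\), we have \(XY^\top=\widetilde C\).

Every row of \(\bar X\) and \(\bar Y\) is a combination of rows of \(X_0\).  So
\(X\) and \(Y\) have rank \(p+\rank S\), and \(S\) is the Schur complement of
\(G\) in \(\widetilde C\).  The latter fact gives \(p+\rank S=r\).

Finally, Lemma~\ref{lem:W}(b) gives
\(\rho(S_jV^\top)\le8g^2\op S/M=O(g^2\tau/(\theta^2K))\).  The first \(p\) rows
of both factors are \(X_0\).  Apply the triangle inequality to the last \(2g\)
rows, and use \eqref{eq:X0} and Lemma~\ref{lem:Z}:
\[
 \rho(X),\ \rho(Y)\le1+O\Big(\frac{g\theta}{\sqrt K}
 +\frac{g^3\log^3K}K+\frac{g^3\tau\log K}{\theta^2K}\Big).
\]
Choose \(\theta=\max\{\theta_0,\tau^{1/3}K^{-1/6}\}\), which is at most
\(\frac12\) for large \(K\).
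\end{proof}

\subsection{The bound for all shapes}

\begin{theorem}[Full-gauge achievability]
\label{thm:main}
There are absolute constants \(C_0,K_0\) with the following property.  Let
\(K\ge K_0\), \(A\in\R^{m\times K}\), \(B\in\R^{K\times n}\) and \(AB\ne0\).
Put \(d=d(K)\), \(N=\min(m,n)\) and \(\kappa=\sigma_{\max(N,K)-7d}\).  Under
Assumption~\ref{ass:model},
\[
 \Gf(A,B)\le1+C_0(d\log K)^3\Big(\frac1K+\frac{\kappa^{1/3}}{K^{2/3}}\Big).
\]
In particular, \(\Gf\le1+K^{-2/3+o(1)}\) uniformly in \(m,n,A,B\).  If
\(|N-K|>7d\) or \(\rank(AB)<K-7d\), then \(\Gf\le1+K^{-1+o(1)}\).
\end{theorem}

\begin{proof}
First let \(r\le K-d\).  Take a normalized Hadamard matrix of order
\(M'\in(K-d,K]\).  Multiply its first \(r\) rows by
\(\sqrt{\sigma_1},\dots,\sqrt{\sigma_r}\), and append zero columns to obtain
\(X=Y\).  Then \(\rho(X)=K/M'=1+O(d/K)\), and Lemma~\ref{lem:reach} applies.

Now let \(r>K-d\), and put \(K_1=\min(N,K)\ge r\).  Choose \(g\in[d,2d)\) so
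that \(K_1+g\) is a Hadamard order.  By \eqref{eq:gaps}, \(g\le K_1^{1/5}\) for
large \(K\).  The index \(p=K_1-2g\) satisfies \(K-5d<p<r\), so \(\sigma_p>0\).

If \(N\ge K+2d\), then \(K_1=K\), and Lemma~\ref{lem:tall} supplies \(X=Y\) with
at most \(N\) rows.  Otherwise \(\max(N,K)-7d<p\), and hence
\(\sigma_p\le\kappa\).  In this case apply Lemma~\ref{lem:square} in dimension
\(K_1\) to the values \(\sigma_iK_1/K\).  Multiply both factors by
\(\sqrt{K/K_1}=1+O(d/K)\) and append zero columns.  In either case the upper
bounds on \(\rho(X)\) and \(\rho(Y)\) tend to one, by \eqref{eq:gaps}.  Their
product therefore has the stated form, and Lemma~\ref{lem:reach} gives the
inequality.

For the last assertions, note that \(\kappa\le K/(K-7d)\le2\).  Also
\(\kappa=0\) whenever \(\max(N,K)-7d>r\), and \(r\le\min(N,K)\).
\end{proof}

\section{The optimal order for large outputs}
\label{sec:wide}

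With more spare rows, the factor \((d\log K)^3\) can be removed.  We split the
inner coordinates into three Hadamard blocks and at most three leftover
coordinates.  Large singular values are spread over all three blocks, and the
others are shared out so that the blocks carry nearly equal energy per
coordinate.  The spare rows let the blocks share a single grid step.

\begin{theorem}[Large-output achievability]
\label{thm:wide}
There is an absolute constant \(C_0'\) such that, under
Assumption~\ref{ass:model}, \(\Gf(A,B)\le1+C_0'/K\) whenever \(AB\ne0\) and
\(\min(m,n)\ge5K\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reach}, it suffices to find \(X=Y\) with at most \(5K\) rows
such that \(X^\top X\) has eigenvalues \(\sigma_1,\dots,\sigma_K\) and
\(\rho(X)\le1+O(1/K)\).  The scaled DCT rows of \cite{sao} give \(\rho(X)\le2\),
so we may assume that \(K\) is large.

\emph{Blocks.}
Let \(K'=4\lfloor K/4\rfloor\).  Write the odd number \(K'/2-3\) as a sum of
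three almost equal primes \(p_1,p_2,p_3\), and put \(K_b=2(p_b+1)\).  By
Section~\ref{sec:background}, the \(K_b\) are Hadamard orders with sum \(K'\),
and \(q:=\min_bK_b=K/3+o(K)\).  Let \(h_{b,i}\in\{\pm1\}^{K_b}\) be the rows of
a Hadamard matrix of order \(K_b\).

\emph{Sharing out the spectrum.}
The values \(\sigma_{q+1},\dots,\sigma_{K'}\) are at most \(K/q\le4\).  Let
\(\mu\) be their mean.  Partition them into a group \(\mathcal P_0\) of size
\(2q\) and groups \(\mathcal P_b\) of size \(K_b-q\), \(b=1,2,3\), each with sum
\(\mu|\mathcal P_b|+O(1)\).  To do so, slide a window of the required size along
the sorted list.  Its sum changes by at most \(4\) per step and crosses its
proportional share of the total.  Remove a window within \(4\) of that share,
and repeat twice.

List \(\mathcal P_0\) as
\(\beta_1'\ge\beta_1\ge\dots\ge\beta_q'\ge\beta_q\).  Then
\begin{equation}
 \sum_{i\le q}(\beta_i'-\beta_i)\le4,\qquad \sum_{i\le q}\beta_i=q\mu+O(1).
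 \label{eq:pairs}
\end{equation}
For \(b\le3\), set \(\beta_{b,i}=\beta_i\) when \(i\le q\), and let
\(\beta_{b,q+1},\dots,\beta_{b,K_b}\) list \(\mathcal P_b\).  Thus
\(\sum_i\beta_{b,i}=K_b\mu+O(1)\).

\emph{The Gram matrix.}
Put
\[
 G_b=\sum_{i\le K_b}\frac{\beta_{b,i}}{K_b}h_{b,i}h_{b,i}^\top\quad(b\le3),
 \qquad G_4=\diag(\sigma_{K'+1},\dots,\sigma_K).
\]
The last block may be empty.  For \(i\le q\), the direct sum \(\bigoplus_bG_b\)
acts as the scalar \(\beta_i\) on the three-dimensional space spanned by
\(h_{1,i},h_{2,i},h_{3,i}\), each placed in its own block.  This space contains
the unit vector \(v_i=(h_{1,i},h_{2,i},h_{3,i},0)/\sqrt{K'}\).  Choose a unit
vector \(w_i\perp v_i\) in the same space, and note that \(\ii{w_i}^2\le1/q\).
The matrix
\begin{equation}
 \bigoplus_{b=1}^4G_b+\sum_{i\le q}
 \big[(\sigma_i-\beta_i)v_iv_i^\top+(\beta_i'-\beta_i)w_iw_i^\top\big]
 \label{eq:gram}
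\end{equation}
has eigenvalues \(\sigma_i,\beta_i',\beta_i\) on the \(i\)th such space.  Its
full spectrum is therefore \(\sigma_1,\dots,\sigma_K\).

\emph{The rows.}
Let \((\epsilon_{ab})\) be a \(\pm1\) Hadamard matrix of order four.  We write
each \(G_b\) as \(\int_0^\infty x_b(t)x_b(t)^\top dt\), where \(x_b\) is a step
function with \(\ii{x_b(t)}\le1\).  For \(b\le3\), let \(x_b\) take the values
\(h_{b,i}\) on consecutive intervals of lengths \(\beta_{b,i}/K_b\), starting at
zero.  Let \(x_4\) have coordinates \(\epsilon_{al}\sqrt{\sigma_{K'+l}/\mu}\) on
the \(a\)th quarter of \([0,\mu]\).  This is allowed because
\(\sigma_{K'+l}\le\mu\); if \(\mu=0\), take \(x_4=0\).  Each function is zero
elsewhere.

All four functions are supported in an interval of length \(\mu+O(1/K)\), which
splits into at most \(K'+4\) pieces on which they are all constant.  For each
piece \(I\) and each \(a\le4\), give \(X\) the row
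\[
 \tfrac12|I|^{1/2}
 (\epsilon_{a1}x_1,\ \epsilon_{a2}x_2,\ \epsilon_{a3}x_3,\ \epsilon_{a4}x_4)
 \big|_I .
\]
Summing over \(a\) cancels the off-diagonal blocks.  These rows thus have Gram
matrix \(\bigoplus_bG_b\), and they contribute at most \(\mu+O(1/K)\) to
\(\rho(X)\).  Add the rows \(\sqrt{\sigma_i-\beta_i}\,v_i^\top\) and
\(\sqrt{\beta_i'-\beta_i}\,w_i^\top\) for \(i\le q\).  Then \(X^\top X\) equals
\eqref{eq:gram}, and \(X\) has at most \(4(K+4)+2q\le5K\) rows.  By
\eqref{eq:pairs},
\[
 \rho(X)\le\mu+\frac1{K'}\Big(\sum_{i\le q}\sigma_i-q\mu\Big)+O(1/K)
 =\frac1{K'}\sum_{i\le K'}\sigma_i+O(1/K)\le1+O(1/K). \qedhere
\]
\end{proof}

\begin{corollary}[Worst-case order]
\label{cor:sharp}
Fix \(c_A/c_B\), and let \(K\to\infty\) through odd values.  Then
\[
 \sup_{\substack{A\in\R^{m\times K},\ B\in\R^{K\times n}\\AB\ne0}}\Gf(A,B)=
 \begin{cases}
  1+\Theta(1/K)&\text{if }N\ge5K,\\
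  1+K^{-1+o(1)}&\text{if }N\ge2\text{ and }|N-K|>7d(K).
 \end{cases}
\]
\end{corollary}

\begin{proof}
Every shape with \(N\ge2\) contains an instance of Theorem~\ref{thm:odd}.  The
upper bounds are Theorems~\ref{thm:wide} and~\ref{thm:main}.
\end{proof}

\section{Open problems}

Corollary~\ref{cor:sharp} leaves a narrow band of shapes unresolved, and it does
not describe the cases of equality.

\begin{openproblem}[Square outputs]
For \(m=n=K\) odd and fixed \(c_A/c_B\), the worst-case excess lies between
\(\Omega(1/K)\) and \(K^{-2/3+o(1)}\).  What is its exponent?  The question is
open already for \(A=B=I_K\).
\end{openproblem}

\begin{openproblem}[Exact attainment]
For which spectra and shapes is \(\Gf=1\)?  In particular, if \(4\mid K\) and
\(N\) is large enough, can equality for every spectrum be proved without
constructing a Hadamard matrix of order \(K\)?
\end{openproblem}

\section{Conclusion}

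Over the full gauge, the absence of a Hadamard matrix raises the optimal error
above the nuclear floor by a relative amount of at most \(K^{-2/3+o(1)}\).
Outside the nearly square, nearly full-rank case the amount is at most
\(K^{-1+o(1)}\).  For large outputs it is \(O(1/K)\), and odd dimensions show
that this order cannot be improved.  The gain over constructions based on one
flat orthogonal matrix comes from two freedoms already present in the gauge: the
factors may use more nonzero rows than their rank, and their Gram matrices need
not agree.

\appendix
\section{Subpolynomial gaps between Hadamard orders}
\label{app:gaps}

We prove \eqref{eq:gaps}, for which no novelty is claimed.  The argument
combines a version of Craigen's construction \cite{craigen} with greedy
double-base expansions as in \cite{djm}.

A Golay pair of length \(l\) consists of two polynomials \(a,b\) with \(l\)
coefficients \(\pm1\) such that \(a(z)a(z^{-1})+b(z)b(z^{-1})=2l\).  Such pairs
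exist for all \(l=2^\alpha10^\beta\) with integers \(\alpha,\beta\ge0\)
\cite{turyn}.  Since \(\log_210\) is irrational, the ratio of consecutive
lengths of this form tends to one.  For any \(\varepsilon>0\), subtracting the
largest available length from a sufficiently large integer \(v\) therefore
leaves at most \(\varepsilon v\).  It follows that every \(v\le2K\) is a sum of
\(o(\log K)\) such lengths, uniformly in \(v\).

Let \(v=l_1+\dots+l_j\), with Golay pairs \((a_t,b_t)\).  Partition
\(\{0,\dots,v-1\}\) into intervals \(I_t\) of lengths \(l_t\).  Let \(P_{2t-1}\)
and \(P_{2t}\) be the circulants of order \(2v\) whose first rows carry \(a_t\)
on \(I_t\), carry \(b_t\) and \(-b_t\) respectively on \(2v-1-I_t\), and vanish
elsewhere.  Then \(\sum_iP_iP_i^\top=4vI\).  Reversing the first row of \(P_i\)
gives a circulant \(P_i'=\mathsf S^{-1}P_i^\top\) with the same support as
\(P_i\), where \(\mathsf S\) is the cyclic shift.

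Define the Jordan--Wigner matrices \(c_1,\dots,c_{2j}\) on basis vectors indexed
by \(x\in\{0,1\}^{2j}\) as follows.  If \(x_i=0\), then \(c_i\) annihilates the
basis vector.  If \(x_i=1\), it clears that bit and multiplies by
\((-1)^{x_1+\dots+x_{i-1}}\).  These matrices satisfy \(c_ic_k+c_kc_i=0\) and
\(c_ic_k^\top+c_k^\top c_i=\delta_{ik}I\).  Put
\[
 \mathcal D=\sum_i\big(c_i\otimes P_i+c_i^\top\otimes P_i'\big).
\]
Circulants commute, so \(\mathcal D^2=I\otimes\sum_iP_iP_i'\).  Also
\(\mathcal D^\top=(I\otimes\mathsf S)\mathcal D\).  Hence
\(\mathcal D\mathcal D^\top=4vI\).

Fix a row of \(\mathcal D\) in block row \(x\), and fix one of the \(2v\) column
positions within a block.  Exactly two block columns have a nonzero entry at
that position.  They arise from \(x\) by flipping bit \(2t-1\) or bit \(2t\),
for a single \(t\), so they have opposite parities of
\(x_2+x_4+\dots+x_{2j}\).  Let \(\mathcal H\) be the direct sum of two \(\pm1\)
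Sylvester matrices, one on each parity class.  Then
\(\mathcal D(\mathcal H\otimes I)\) has entries \(\pm1\) and orthogonal rows, so
it is a Hadamard matrix of order \(2^{2j+1}v\).

By doubling, one value \(j=o(\log K)\) serves for all \(v\le2K\).  Thus
\(d(K)\le2^{2j+1}=K^{o(1)}\).

\end{document}
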